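\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand*{\NW}{\mathcal{NW}}
\newcommand*{\OPT}{A^\mathrm{OPT}}
\newcommand*{\DEC}{A^\mathrm{DEC}}
\newcommand*{\CEN}{A^\mathrm{CEN}}

\begin{document}

\title{Decentralized Fair Division: A Short Proof of a Tight Welfare Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of a Tight Welfare Guarantee}
\institute{}
\maketitle

\begin{abstract}
In the decentralized fair division model of Miller, Advani, Kanich, Zuck, and
Kash, agents have additive valuations and positive endowments, and each good
ends up with an agent whose value for it is largest relative to their
endowment. The main theorem for this model concerns Nash welfare, measured as a
sum of logarithms. If the product of the endowments is at least $1$, it
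guarantees the optimum to within a factor $(c+c^3/3)/\ln(1+c)$, where $c>0$ is
the largest ratio of an agent's value for all the goods to their endowment. We
prove this theorem with one chain of three inequalities, using only the
allocation rule and the concavity of the logarithm. Under the same assumptions,
the proof gives the smaller factor $c/\ln(1+c)$, which is the best possible
factor depending on $c$ alone. We also find the best possible factor for each
number of agents and goods.
\end{abstract}

\section{Introduction}\label{sec:intro}

A community that shares goods without a central planner needs a rule that small
groups can apply on their own. Miller \textit{et~al.}~\cite{miller} study one
such rule. Each agent $i$ has an \emph{endowment} $e_i$ of utility that cannot
be transferred, and when a group meets, each good $g$ held in the group passes
to a member with the largest ratio $v_i(g)/e_i$. The rule takes no account of
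what the recipient has already received. Even so, the main result of that paper
\cite[Theorem~1]{miller} shows that the eventual allocation has nearly optimal
logarithmic Nash welfare, provided that the goods are worth little compared to
the endowments and the endowments have product at least $1$.

The original proof goes through an auxiliary objective with one logarithm for
each good. Two propositions compare this objective with Nash welfare, one of
them by a Taylor expansion with a third-order remainder. The monotonicity of
the resulting error factor is then used to make the comparison uniform across
agents. We replace these steps with two observations.
\begin{itemize}
  \item \textit{A linear objective.} The rule exactly maximizes
  $\sum_i v_i(A_i)/e_i$ over allocations $A$, because it maximizes the
  contribution of each good.
  \item \textit{A tangent and a chord.} On an interval $[0,c]$, the function
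  $\ln(1+t)$ lies between two lines through the origin. The ratio of their
  slopes bounds the loss from using the linear objective.
\end{itemize}

\subsection{Overview of our Contributions}

We work with additive valuations and write $c=\max_i v_i(G)/e_i>0$, where $G$
is the set of goods. Theorem~\ref{thm:main} proves the theorem of Miller
\textit{et~al.}\ under its original hypothesis $\sum_i\ln e_i\ge0$, and lowers
its factor from $(c+c^3/3)/\ln(1+c)$ to $c/\ln(1+c)$. The proof takes a few
lines and uses no lemmas. Example~\ref{ex:tight} shows that no smaller function
of $c$ can serve as the factor.

Two further results have short proofs, and neither is needed for
Theorem~\ref{thm:main}. Theorem~\ref{thm:exact} gives the exact worst-case
factor when the numbers of agents and goods are fixed along with $c$.
Theorem~\ref{thm:cen} shows that maximizing Nash welfare while ignoring the
endowments guarantees no finite factor for any $c>0$. This strengthens
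\cite[Theorem~2]{miller}.

\subsection{Related Work}

Nash welfare is a standard objective for dividing indivisible goods, in part
because its maximizers have strong fairness properties~\cite{caragiannis}. Fain
\textit{et~al.}~\cite{fain} use a smoothed version in which a constant is added
to each utility, much as an endowment is here. The model, the allocation rule,
and the theorem that we reprove are due to Miller
\textit{et~al.}~\cite{miller}, and both of our lower-bound instances are
adapted from theirs. Their proof is the only explicit proof of the theorem that
we know of.

\paragraph{Linear bounds on concave objectives.}
Bounding an objective between two multiples of a linear function is a standard
technique, and we claim no novelty for it. Iyer \textit{et~al.}~\cite{iyer},
for instance, compare a submodular function with the sum of its values on
singletons. The auxiliary objective in~\cite{miller} is a sum of that kind.

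The work closest to our argument is that of Kell and Sun~\cite{kell}, who
allocate goods among agents with concave functions of additive utilities, using
a dual program of Devanur and Jain~\cite{devanur}. For the functions
$u\mapsto\ln(1+u/e_i)$, the allocation from which their algorithm starts is the
decentralized one. Their Lemmas~2.1 and~3.2, with all tangents taken at zero,
give the same upper bound on the optimum that we use. Moreover, the parameter
$\rho_{\max}$ in their running-time bound specializes to $c/\ln(1+c)$. Hence
Theorem~\ref{thm:main} can also be recovered from their framework by adding the
chord inequality. Our contribution is to show that this comparison proves the
theorem of~\cite{miller} directly, with no convex program or duality, and to
determine the exact constants.

\section{Model and Problem Setup}\label{sec:model}

We use the model of~\cite{miller}. There is a set $N=\{1,\dots,n\}$ of
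\emph{agents} and a set $G=\{g_1,\dots,g_m\}$ of \emph{goods}, with $n,m\ge1$.
Agent $i$ has an \emph{endowment} $e_i>0$ and a value $v_i(g)\ge0$ for each
good $g$, and values a bundle $B\subseteq G$ at $v_i(B)=\sum_{g\in B}v_i(g)$.
An \emph{allocation} $A=(A_1,\dots,A_n)$ splits $G$ into $n$ disjoint bundles,
some of which may be empty.

\begin{definition}[Nash welfare]
For an allocation $A$, put
\[
  \NW(A)=\sum_{i\in N}\ln\bigl(v_i(A_i)+e_i\bigr)\,.
\]
We write $\OPT$ for any allocation at which $\NW$ is largest.
\end{definition}

Miller \textit{et~al.}\ take these logarithms in base $2$. Changing the base
multiplies both $\NW$ and $\sum_i\ln e_i$ by a positive constant, so it affects
neither their hypothesis nor any approximation factor. All factors in this
paper refer to this logarithmic form of Nash welfare.

Two parameters of an instance appear throughout:
\[
  c=\max_{i\in N}\frac{v_i(G)}{e_i}
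  \qquad\text{and}\qquad
  K=\sum_{i\in N}\ln e_i\,.
\]
We assume $c>0$, since otherwise all values are zero and every allocation is
optimal. The number $K$ is the welfare that the endowments supply on their own,
and the welfare added by the goods is
\begin{equation}\label{eq:gain}
  \NW(A)-K=\sum_{i\in N}\ln\biggl(1+\frac{v_i(A_i)}{e_i}\biggr)\ge0\,.
\end{equation}

\subsection{Centralized Allocation}

A \emph{centralized solution} $\CEN$ is an allocation maximizing
$\sum_i\ln v_i(A_i)$, where $\ln0=-\infty$. It represents a planner who
optimizes exactly but leaves out the endowments. We need it only for
Theorem~\ref{thm:cen}.

\subsection{Decentralized Allocation}

A \emph{decentralized solution} is any allocation $\DEC$ such that
\begin{equation}\label{eq:dec}
  g\in\DEC_i\implies i\in\argmax_{j\in N}\frac{v_j(g)}{e_j}\,.
\end{equation}
In~\cite{miller} this condition is written as an equivalence. We require only
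the forward implication, so our results hold however ties are broken. As in
that paper, the welfare guarantee is a statement about this allocation and does
not depend on the exchanges that lead to it.

\section{Social Welfare Guarantees}\label{sec:welfare}

We begin with an example, a variant of \cite[Example~1]{miller}, that shows how
the decentralized solution loses welfare and which factor to aim for.

\begin{example}[A slight advantage can win one agent every valuable good]
\label{ex:tight}
Fix $n,m\ge1$, $c>0$, and $\epsilon\in(0,1)$, and let $r=\min(n,m)$. Give every
agent endowment $1$, so that $K=0$. Each of $g_1,\dots,g_r$ is worth $c/r$ to
agent $1$ and $(1-\epsilon)c/r$ to every other agent. Any remaining goods are
worth $0$ to everyone. Then $\max_i v_i(G)/e_i=c$.

Every decentralized solution gives $g_1,\dots,g_r$ to agent $1$ and has Nash
welfare $\ln(1+c)$. Giving these goods to $r$ different agents shows that
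\[
  \frac{\NW(\OPT)}{\NW(\DEC)}
  \ge\frac{r\ln\bigl(1+(1-\epsilon)c/r\bigr)}{\ln(1+c)}\,.
\]
The right side tends to $c/\ln(1+c)$ as $\epsilon\to0$ and $r\to\infty$.
\end{example}

\subsection{A Tight Guarantee for the Decentralized Solution}

In the example, goods spread over many agents earn welfare at nearly the slope
of the tangent to $\ln(1+t)$ at $0$. Goods concentrated on one agent earn it at
the slope of the chord over $[0,c]$. These are the two extremes in every
instance. Let
\[
  \rho=\frac{c}{\ln(1+c)}
  \qquad\text{and}\qquad
  z=\frac{c+c^3/3}{\ln(1+c)}\,.
\]
Theorem~1 of~\cite{miller} states that $\NW(\OPT)\le z\cdot\NW(\DEC)$ whenever
$K\ge0$.

\begin{theorem}\label{thm:main}
In every instance with $c>0$, every decentralized solution satisfies
\begin{equation}\label{eq:main}
  \NW\bigl(\OPT\bigr)-K\le\rho\cdot\bigl(\NW\bigl(\DEC\bigr)-K\bigr)\,.
\end{equation}
If also $K\ge0$, then
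\[
  \NW\bigl(\OPT\bigr)\le\rho\cdot\NW\bigl(\DEC\bigr)
  \le z\cdot\NW\bigl(\DEC\bigr)\,.
\]
\end{theorem}

\begin{proof}
The concave function $\ln(1+t)$ lies above its chord over $[0,c]$ and below its
tangent at $0$. That is,
\begin{equation}\label{eq:lines}
  t/\rho\le\ln(1+t)\le t\qquad\text{for }0\le t\le c\,.
\end{equation}
Put $x_i=v_i(\DEC_i)/e_i$ and $y_i=v_i(\OPT_i)/e_i$, both of which lie in
$[0,c]$. Then
\begin{equation}\label{eq:chain}
  \sum_i\ln(1+y_i)\;\le\;\sum_i y_i\;\le\;\sum_i x_i
  \;\le\;\rho\sum_i\ln(1+x_i)\,.
\end{equation}
The outer inequalities come from~\eqref{eq:lines}. In the middle one, each good
$g$ contributes $v_j(g)/e_j$ to the left side, where $j$ is its owner in
$\OPT$, and by~\eqref{eq:dec} it contributes the maximum of these ratios over
all agents to the right side. By~\eqref{eq:gain}, this proves~\eqref{eq:main}.

Now let $K\ge0$. Since $\ln(1+c)\le c$ we have $\rho\ge1$, and adding
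$K\le\rho K$ to~\eqref{eq:main} gives $\NW(\OPT)\le\rho\cdot\NW(\DEC)$. The
last claim holds because $\rho\le z$ and $\NW(\DEC)\ge K\ge0$.\qed
\end{proof}

Example~\ref{ex:tight} has $K=0$, so for every $c>0$ it shows that $\rho$
cannot be replaced by a smaller number in either part of the theorem.
Table~\ref{tab:ratios} compares the two factors. For instance, the bound
of~\cite{miller} secures just over half of the optimum at $c=1$, whereas
Theorem~\ref{thm:main} still secures half at $c=2.5$.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lccccc}
\toprule
$c$ & $1.0$ & $0.8$ & $0.6$ & $0.4$ & $0.2$\\
\midrule
$1/z$ (Miller \textit{et~al.}) & $0.520$ & $0.606$ & $0.699$ & $0.799$ & $0.900$\\
$1/\rho$ (Theorem~\ref{thm:main}) & $0.693$ & $0.735$ & $0.783$ & $0.841$ & $0.912$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Fraction of the optimal Nash welfare guaranteed to $\DEC$ when
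$K\ge0$, rounded to three places.}
\label{tab:ratios}
\end{table}

Approaching the factor $\rho$ takes many agents and many goods. Using Jensen's
inequality in place of the tangent shows that Example~\ref{ex:tight} gives the
worst case at every finite size as well.\footnote{Theorems~\ref{thm:exact}
and~\ref{thm:cen} are proved in the appendix.}

\begin{theorem}\label{thm:exact}
Fix $n,m\ge1$ and $c>0$, and let $r=\min(n,m)$. For instances with these
parameters, both parts of Theorem~\ref{thm:main} hold with $\rho$ replaced by
\[
  \rho_r=\frac{r\ln(1+c/r)}{\ln(1+c)}\,,
\]
the second part still under the assumption $K\ge0$. Neither part holds with a
smaller factor, even when all endowments equal $1$.
\end{theorem}

\subsection{The Centralized Solution has no Such Guarantee}

It is natural to ask whether a small value of $c$ helps the centralized
solution too. Theorem~2 of~\cite{miller} shows that $\CEN$ can miss the factor
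$z$ whenever $c\ge0.194$. A two-agent version of that construction, with unit
endowments and a free parameter, removes the threshold and applies to any
factor.

\begin{theorem}\label{thm:cen}
For every $c>0$ and $\beta\ge1$, there are infinitely many instances with two
agents, two goods, unit endowments, and $\max_i v_i(G)/e_i=c$ in which
$\beta\cdot\NW(\CEN)<\NW(\OPT)$.
\end{theorem}

\section{Conclusion}

The decentralized rule maximizes the linearization of Nash welfare at the
endowments. Its welfare guarantee therefore reduces to comparing $\ln(1+t)$
with $t$ on $[0,c]$, and that comparison gives the best factor expressible in
terms of $c$. The hypothesis $K\ge0$ is needed only to pass from the welfare
added by the goods to total welfare. In particular, \eqref{eq:main} bounds the
marginal welfare ratio of $\DEC$ used in the simulations of~\cite{miller} from
below by $\ln(1+c)/c$, for all positive endowments.

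\begin{thebibliography}{6}

\bibitem{caragiannis}
Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.D., Shah, N., Wang, J.:
The unreasonable fairness of maximum Nash welfare.
ACM Transactions on Economics and Computation \textbf{7}(3) (2019)

\bibitem{devanur}
Devanur, N.R., Jain, K.:
Online matching with concave returns.
In: ACM Symposium on Theory of Computing (STOC) (2012)

\bibitem{fain}
Fain, B., Munagala, K., Shah, N.:
Fair allocation of indivisible public goods.
In: ACM Conference on Economics and Computation (EC) (2018). arXiv:1805.03164

\bibitem{iyer}
Iyer, R., Jegelka, S., Bilmes, J.:
Curvature and optimal algorithms for learning and minimizing submodular
functions.
In: Advances in Neural Information Processing Systems (2013). arXiv:1311.2110

\bibitem{kell}
Kell, N., Sun, K.:
Approximations for allocating indivisible items with concave-additive
valuations.
arXiv:2109.00081 (2021), version of March 2022

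\bibitem{miller}
Miller, J., Advani, R., Kanich, C., Zuck, L.D., Kash, I.A.:
Decentralized fair division.
arXiv:2408.07821 (2024)

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:welfare}}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Let $h(t)=r\ln(1+t/r)$. The function $\varphi(s)=h(\exp(s)-1)$ vanishes at $0$.
It is convex because its derivative $r\exp(s)/(r-1+\exp(s))$ is non-decreasing.
It therefore lies below its chord over $[0,\ln(1+c)]$, whose slope is $\rho_r$.
Substituting $s=\ln(1+t)$ gives
\begin{equation}\label{eq:h}
  h(t)\le\rho_r\ln(1+t)\qquad\text{for }0\le t\le c\,.
\end{equation}

Define $x_i$ and $y_i$ as in the proof of Theorem~\ref{thm:main}. At most $r$
agents receive goods in $\OPT$, so we can choose a set $R$ of exactly $r$
agents with $y_i=0$ for all $i\notin R$. Then
\[
  \sum_i\ln(1+y_i)
  \le h\Bigl(\sum_i y_i\Bigr)
  \le h\Bigl(\sum_i x_i\Bigr)
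  \le\sum_i h(x_i)
  \le\rho_r\sum_i\ln(1+x_i)\,.
\]
The first step is Jensen's inequality over $R$. The second uses the middle
inequality of~\eqref{eq:chain} and the fact that $h$ is increasing. The third
follows from $1+\sum_i x_i/r\le\prod_i(1+x_i/r)$, and the fourth
is~\eqref{eq:h}. This proves~\eqref{eq:main} with $\rho_r$ in place of $\rho$.

Since $1+c\le(1+c/r)^r\le\exp(c)$, we have $1\le\rho_r\le\rho\le z$. If
$K\ge0$, adding $K\le\rho_rK$ and using $\NW(\DEC)\ge0$ gives the second part.

Finally, Example~\ref{ex:tight} has the prescribed $n$, $m$, and $c$, and unit
endowments. Its lower bound tends to $\rho_r$ as $\epsilon\to0$, which rules
out every smaller factor.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cen}}

\begin{proof}
Take any $\epsilon$ with $0<\epsilon<\ln(1+c)/(2\beta)$. In particular
$\epsilon<c$. Set
\begin{align*}
  e_1&=1 & v_1(g_1)&=\epsilon & v_1(g_2)&=0\\
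  e_2&=1 & v_2(g_1)&=c-\epsilon & v_2(g_2)&=\epsilon
\end{align*}
so that $\max_i v_i(G)/e_i=c$. The only allocation in which both agents get
positive value is $(\{g_1\},\{g_2\})$, so this is $\CEN$. Giving both goods to
agent $2$ yields Nash welfare $\ln(1+c)$. Hence
\[
  \beta\cdot\NW\bigl(\CEN\bigr)=2\beta\ln(1+\epsilon)
  \le2\beta\epsilon<\ln(1+c)\le\NW\bigl(\OPT\bigr)\,.
\]
Different choices of $\epsilon$ give different instances.\qed
\end{proof}

\end{document}
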